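# The Exact Rate Exponent of the Proximal Algorithm with an Asymmetric Norm on Convex Quadratics. Application to Slow Habit Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case rate exponent, over all dimensions, of the proximal algorithm with quasi distance on convex quadratic functions. The proximal parameters are bounded away from $0$ and $\infty$, and the quasi distance comes from an asymmetric norm in which reversing a move multiplies its cost by at most $\sigma$. After a normalized time $T$, the worst relative error is $T^{-\gamma(\sigma)+o(1)}$. The exponent $\gamma(\sigma)<1$ is given by an extremal problem for positive definite functions, and
$$\gamma(\sigma)=\frac{\pi^2}{(\log\sigma+\log\log\sigma+O(1))^2}\qquad(\sigma\to\infty).$$
The lower bound holds with the linear costs to change in the habit model of Moreno, Oliveira and Soubeyran.

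## 1 Introduction

The problem studied here is
$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is a convex quadratic function that is bounded below.

Moreno, Oliveira and Soubeyran [15] replaced the Euclidean distance in the proximal algorithm of Martinet [14] and Rockafellar [17] by a quasi distance $q$, which need not be symmetric:
$$x^{k+1}\in\arg\min\Big\{f(u)+\frac1{2\lambda_k}q^2(x^k,u):u\in\mathbb R^n\Big\}.\tag{1.2}$$
They assume that, for some $\alpha,\beta>0$,
$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|.\tag{1.3}$$
For a class of Kurdyka-Łojasiewicz functions that includes ours, they prove that bounded sequences have finite length and converge to a critical point. Attouch and Bolte [1] had reached the same conclusion in the Euclidean case. We ask how much of the *quantitative* Euclidean theory can be extended as well.

Write $\Delta_N=f(x^N)-\min f$, $\Lambda_N=\sum_{k<N}\lambda_k$, and
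$$D=\min_{x^*\in\arg\min f}q(x^0,x^*),\qquad L_N=\sum_{k<N}q(x^k,x^{k+1}),\qquad T_N=\frac{\Lambda_N\Delta_0}{D^2}.$$
The *normalized time* $T_N$ does not depend on the units in which $f$ and $q$ are measured. For the Euclidean distance, Güler's estimate [10] gives $\Delta_N/\Delta_0\le1/(2T_N)$ in every dimension.

For quasi distances, Bento and Soubeyran [3] derived rates that depend on the Kurdyka-Łojasiewicz data of the individual objective. For an explicit method in a symmetric norm, Richtárik and Qian [16] obtain $O(1/N)$ with a constant involving the size of a level set, and $O(N^{-1/3})$ without it.

The work closest to ours concerns matching pursuit, a greedy least squares method with a symmetric dictionary. DeVore and Temlyakov [7] and Sil'nichenko [18] proved dimension-free rates for it. Klusowski and Siegel [12], building on Livshitz and Temlyakov [13], showed that Sil'nichenko's exponent is sharp. In our setting, the analogues of those upper bound arguments give the exponents $1/(1+\sigma)$ and $1/(2\sqrt\sigma)$, where $\sigma$ measures the asymmetry (Remark 3.1). We know of no earlier determination of a dimension-free exponent for (1.2) with asymmetric costs.

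Our aim is to find this exponent when $q$ comes from an asymmetric norm with $q(y,x)\le\sigma q(x,y)$ and the $\lambda_k$ are bounded away from $0$ and $\infty$. We prove the following.

- The worst relative error is $T^{-\gamma(\sigma)+o(1)}$, with a variational formula for $\gamma(\sigma)$ at every $\sigma\ge1$. The same number governs the growth of $L_N/D$ (Theorem 5.1).
- One always has $\gamma(\sigma)\le25/32$, and $\gamma(\sigma)\sim\pi^2/\log^2\sigma$ as $\sigma\to\infty$ (Theorem 5.2).
- Fixing the constants in (1.3) does not restore the Euclidean rate. That rate fails for every prescribed ratio $\kappa=\beta/\alpha>1$, and for large $\kappa$ the same asymptotic law holds with $\kappa$ in place of $\sigma$ (Theorem 5.3).
- For large $\sigma$, dimension $O(\log N)$ suffices to realize the leading term of the exponent during $N$ steps, with $\Delta_0,D\le1$ (Theorem 5.4).

Section 2 explains the meaning of these results for habits. Section 3 collects the tools and introduces the extremal problem. Section 4 gives the basic properties of the algorithm. The theorems are proved in Section 5, and Section 6 concludes.

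## 2 A Model of Slow Habit Formation: the Role of Asymmetric Costs

### 2.1 Costs to change

In [15, Section 2], $x^k$ is the bundle of goods consumed in period $k$, $\Delta_k$ is the unsatisfied need, and $\lambda_k$ is the weight of experience. Taking up one unit of good $i$ costs $c_i^+>0$ and giving it up costs $c_i^->0$. Thus
$$q(x,y)=\sum_{i=1}^n\max\{c_i^+(y_i-x_i),\ c_i^-(x_i-y_i)\}.\tag{2.1}$$
We take a concave quadratic utility, and $c_i^+=1$, $c_i^-=\sigma$. Then $D$ is the cost of moving directly to a best bundle, while $L_N$ is what the consumer actually pays.

### 2.2 The time and the cost of forming a habit

With such a utility an optimal habit always forms, at finite total cost. By Theorem 5.1, however, the unsatisfied need can remain above $\delta\Delta_0$ until a normalized time of order $\delta^{-1/\gamma}$. Meanwhile the consumer can pay an amount of order $D\delta^{-(1-\gamma)/(2\gamma)}$. Both exponents are exact.

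Along the sequences that we construct for (2.1), the price $c_i^-$ is never paid. Goods taken up earlier become undesirable, but they are expensive to abandon, so the consumer offsets them with new goods. These become undesirable in their turn.

## 3 Preliminaries

The norm of an auxiliary real Hilbert space $H$ is written $|\cdot|$. We use standard facts on conjugates and proximal maps from [2].

### 3.1 Asymmetric norms

**Definition 3.1** *An asymmetric norm on $\mathbb R^n$ is a finite sublinear function $p$ that is positive away from $0$. It has asymmetry at most $\sigma$ if $p(-w)\le\sigma p(w)$ for all $w$.*

The function $q(x,y)=p(y-x)$ is then a quasi distance satisfying (1.3), and the asymmetry is at most $\beta/\alpha$. The cost (2.1) with $c_i^+=1$ and $c_i^-=\sigma\ge1$ has asymmetry $\sigma$.

### 3.2 Support functions

Let $K\subset H$ be a closed convex set containing $0$ and no half-line. Its support function and its gauge are
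$$h(r)=\sup_{v\in K}\langle r,v\rangle,\qquad g(d)=\inf\{t>0:d\in tK\}.$$

**Lemma 3.1** *For $r\in H$ and $\lambda>0$ there is exactly one point $r^+=P_\lambda r$ such that, for some $v\in K$,*
$$\langle r^+,v\rangle=h(r^+),\qquad r-r^+=\lambda h(r^+)v.\tag{3.1}$$
*The map $P_\lambda$ is nonexpansive. The vector $d=r-r^+$ is the unique minimizer of $\frac12|r-d|^2+\frac1{2\lambda}g(d)^2$, and $g(d)=\lambda h(r^+)$.*

**Proof:** The gauge is lower semicontinuous and sublinear, and it vanishes only at $0$. So the minimizer $d$ exists and is unique. Since $r\mapsto d$ is a proximal map, $r\mapsto r^+=r-d$ is nonexpansive.

The conjugate of $g^2/2$ is $h^2/2$. Hence the optimality condition $\lambda r^+\in\partial(g^2/2)(d)$ says that $g(d)$ and $h(r^+)$ are finite and that equality holds throughout
$$\lambda\langle r^+,d\rangle\le\lambda h(r^+)g(d)\le\tfrac12g(d)^2+\tfrac12\lambda^2h(r^+)^2 .$$
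Equality gives $g(d)=\lambda h(r^+)$ and (3.1), with $v=d/g(d)$, or $v=0$ if $d=0$. Conversely, (3.1) gives $g(d)\le\lambda h(r^+)$ and $\langle r^+,d\rangle=\lambda h(r^+)^2$, which forces equality. ∎

### 3.3 An extremal problem for positive definite functions

Positive definite functions are taken to be real, even and continuous. To a number $a>1$ we always associate
$$b=\frac1{a^2-1},\qquad\omega=ab,\qquad\Theta(a)=\frac{e^{\pi a}}{\pi a}.$$
Then $a\omega=b+1$, $\omega^2=b(b+1)$ and $b/(b+1)=a^{-2}$. The function $\Theta$ is increasing on $[1,\infty)$.

**Definition 3.2** *Let $\sigma\ge1$. A number $a>1$ is $\sigma$-admissible if there is a locally Lipschitz positive definite function $\psi$ on $\mathbb R$ with $\psi(0)=1$, $\lim_{x\to+\infty}e^{x/a}\psi(x)=0$, and*
$$-\sigma\le F(x):=e^{ax}\big(\psi(x)+a\psi'(x)\big)\le1\quad\text{for almost every }x\in\mathbb R.\tag{3.2}$$
*We let $a(\sigma)$ be the supremum of these numbers, and $\gamma(\sigma)=a(\sigma)^{-2}$.*

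Put $M(z)=z^{-b}\psi(\omega\log z)$. Since $\psi$ is even, $M'(z)=-bF(-\omega\log z)$. Therefore $a$ is admissible if and only if some Lipschitz function $M$ on $[0,\infty)$ satisfies
$$M(0)=0,\quad M(1)=1,\quad-b\le M'\le\sigma b,\quad t\mapsto e^{bt}M(e^t)\text{ is positive definite}.\tag{3.3}$$

**Lemma 3.2** *Let $a$ and $\psi$ be as in Definition 3.2. Then $\psi\in C^2$ and*
$$|\psi(x)|\le\sigma b\,e^{-ax}\qquad(x\ge0).\tag{3.4}$$
*Moreover, there is a $C^1$ curve $e(\cdot)$ of unit speed in a Hilbert space with $\langle e(x),e(x')\rangle=\psi(x-x')$. In particular, $\psi(x)\ge\cos x$ on $[0,\pi]$.*

**Proof:** Inequality (3.4) is $|M(z)|\le\sigma bz$ at $z=e^{-x/\omega}$. For $t\downarrow0$, (3.3) gives
$$\psi(\omega t)\ge e^{bt}\big(1-b(e^t-1)\big)=1-O(t^2).$$
By Bochner's theorem, $\psi(x)=\int\cos(\xi x)\,d\mu(\xi)$ for a probability measure $\mu$. Fatou's lemma now gives $\int\xi^2d\mu<\infty$, so $\psi\in C^2$.

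The function $F$ attains its maximum $1$ at $0$. Hence $0=F'(0)=a+a\psi''(0)$, that is, $\int\xi^2d\mu=1$. Take $e(x)=(\cos\xi x,\sin\xi x)$ in $L^2(\mu;\mathbb R^2)$. This curve has unit speed and lies on the unit sphere, so the angle between $e(0)$ and $e(x)$ is at most $|x|$. ∎

Our examples are autocorrelations $\psi(x)=\int E(y)E(y-x)\,dy$ of functions $E\in H^1(\mathbb R)$ with unit $L^2$ norm. Such functions are positive definite.

**Example 3.1** Let $E(y)=\sqrt{2/\pi}\,\sin y$ on $[0,\pi]$ and $E=0$ elsewhere. Then $\psi$ is Bohman's kernel [5]. It vanishes outside $[-\pi,\pi]$, and on $[0,\pi]$,
$$\psi(x)=\frac{(\pi-x)\cos x+\sin x}\pi\ge0,\qquad\psi'(x)=-\frac{\pi-x}\pi\sin x,$$
$$F'(x)=\frac{e^{ax}\sin x}\pi\big(2a-(1+a^2)(\pi-x)\big).$$
On this interval $F$ first decreases from $F(0)=1$ and then increases to $F(\pi)=0$. With $y=\pi-x$ we also have
$$F(x)\ge-\frac a\pi y^2e^{a(\pi-y)}\ge-\frac4{e^2}\Theta(a).$$
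For $x<0$ we have $0\le\psi+a\psi'\le1+a|x|$, so $0\le F\le1$. Thus every $a>1$ with $\Theta(a)\le\sigma$ is $\sigma$-admissible.

**Example 3.2** Let $1<\sqrt\nu<m<\nu$ and $a=m/\sqrt\nu$. Let $E(y)$ be proportional to $U^{\nu/2}e^{-U/2}$, where $U=e^{-2y/\sqrt\nu}$. Under the probability $E^2dy$, the variable $U$ has density $U^{\nu-1}e^{-U}/\Gamma(\nu)$. It follows that $\psi(x)=\cosh^{-\nu}(x/\sqrt\nu)$. With $w=\tanh(x/\sqrt\nu)$,
$$F(x)=(1+w)^{(\nu+m)/2}(1-w)^{(\nu-m)/2}(1-mw).$$
When the last factor is positive, applying $1+t\le e^t$ to each factor gives $F\le1$. Otherwise $F\le0$. For $\nu=2$ and $m=8/5$,
$$-F\le2^{9/5}\max_{t\ge0}\ t^{1/5}\,\frac{3-8t}5=1,$$
the maximum being attained at $t=1/16$. Since $\psi(x)=O(e^{-\sqrt\nu x})$, the number $\sqrt{32/25}$ is $\sigma$-admissible for every $\sigma\ge1$.

**Proposition 3.1** *The number $a(\sigma)$ is $\sigma$-admissible, and $1/(1+\sigma)\le\gamma(\sigma)\le25/32$.*

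**Proof:** The upper bound is Example 3.2. The lower bound follows from $1=M(1)\le\sigma b$. As admissible numbers tend to $a(\sigma)$, their functions $M$ are uniformly Lipschitz. A subsequence converges locally uniformly, and (3.3) passes to the limit. ∎

**Remark 3.1** The inequality $1\le\sigma b$ is the analogue of the argument in [7]. The evenness of $\psi$ yields more:
$$1-b(z-1)\le M(z)\le\sigma bz^{-2b-1}\qquad(z\ge1).$$
For $\sigma=1$, optimizing in $z$ gives the equation for Sil'nichenko's exponent with vanishing shrinkage, as recorded in [12]. The choice $z=\sqrt\sigma$ gives $\gamma(\sigma)\ge1/(2\sqrt\sigma)$. Neither argument uses positive definiteness, which is the source of the logarithmic law.

The last tool is the inequality of Fejér [9] and Boas and Kac [4], with a remainder for sequences that are not finitely supported. The proof is the classical quadrature argument.

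**Lemma 3.3** *Let $(c_d)_{d\in\mathbb Z}$ be a real, even, summable, positive definite sequence with $c_0=1$. For every integer $Q\ge2$,*
$$c_1-\cos(\pi/Q)\le2\sum_{d\ge Q-1}|c_d|.$$

**Proof:** The function $(\cos(\pi/Q)-\cos\xi)\sum_dc_de^{id\xi}$ is nonnegative at the points $\xi_j=(2j+1)\pi/Q$, $0\le j<Q$. The average of $e^{id\xi_j}$ over $j$ is $(-1)^l$ if $d=lQ$, and $0$ if $Q$ does not divide $d$. Therefore
$$0\le\cos(\pi/Q)-c_1+\sum_{l\ge1}(-1)^l\big(2\cos(\pi/Q)c_{lQ}-c_{lQ-1}-c_{lQ+1}\big).$$
In the last sum, each $c_d$ has $d\ge Q-1$ and occurs with total absolute weight at most $2$. ∎

## 4 Proximal algorithm with an asymmetric norm

We work under three hypotheses.

$(\mathcal H_1)$ $f$ is a convex quadratic function, bounded below, and $x^0$ is not a minimizer.

$(\mathcal H_2)$ $q(x,y)=p(y-x)$, where $p$ is an asymmetric norm with asymmetry at most $\sigma$.

$(\mathcal H_3)$ $\lambda_k\in(\lambda_-,\lambda_+)$ with $0<\lambda_-<\lambda_+<\infty$. We put $\ell=\lambda_+/\lambda_-$.

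Let $\{x^k\}$ satisfy (1.2). For a minimizer $x^*$, write $f(x)=\min f+\frac12|\Phi(x^*-x)|^2$ with $\Phi:\mathbb R^n\to H$ linear. Define
$$r_k=\Phi(x^*-x^k),\qquad K=\Phi(\{p\le1\}),\qquad h_k=h(r_k),\qquad q_k=q(x^k,x^{k+1}).$$
The residuals $r_k$ do not depend on the choice of $x^*$, so $r_0\in DK$. Since $-K\subset\sigma K$,
$$-\sigma h(r)\le\langle r,v\rangle\le h(r)\qquad(r\in H,\ v\in K).\tag{4.1}$$

**Proposition 4.1** *We have $r_{k+1}=P_{\lambda_k}r_k$ and $q_k=\lambda_kh_{k+1}$. Thus, for some $v_k\in K$,*
$$r_k-r_{k+1}=q_kv_k,\qquad\langle r_{k+1},v_k\rangle=h_{k+1}.\tag{4.2}$$
*In particular, $\Delta_N$ and $L_N$ do not depend on how ties are broken in (1.2).*

**Proof:** The gauge of $K$ is $g(d)=\min\{p(w):\Phi w=d\}$. So $d=\Phi(x^{k+1}-x^k)$ solves the minimization problem of Lemma 3.1 with $r=r_k$, and $q_k=g(d)$. ∎

The residuals therefore follow an implicit Euler scheme for $h^2/2$. Up to a change of time, the corresponding flow is a gradient flow of a one-homogeneous function, as studied in [6]. For the $\ell^1$ norm it is infinitesimal forward stagewise regression [11].

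**Proposition 4.2** *Under $(\mathcal H_1)$–$(\mathcal H_3)$:*

1. *the sequences $h_k$ and $|r_k|$ are positive and nonincreasing;*
2. *$L_\infty=\sum_kq_k$ is finite, and $r_k\to0$;*
3. *$q_k\le\ell D$ for every $k$;*
4. *$2\Lambda_N\Delta_N\le L_N(D+\sigma L_N)$.*

**Proof:** If $r_{k+1}=0$, then $q_k=0$ and $r_k=0$. Hence no residual vanishes. On the range of $\Phi$ we have $h(r)\ge c|r|$, with $c>0$ depending on the problem. By (4.2),
$$h_k\ge\langle r_k,v_k\rangle\ge h_{k+1},\qquad q_kh_{k+1}=\langle r_{k+1},r_k-r_{k+1}\rangle\le|r_{k+1}|\big(|r_k|-|r_{k+1}|\big).$$
This proves (1) and gives $cq_k\le|r_k|-|r_{k+1}|$. So $L_\infty<\infty$ and $h_{k+1}=q_k/\lambda_k\to0$, which proves (2).

Comparing $x^1$ with a nearest minimizer in (1.2) gives $q_0\le D$. Then $q_k\le\lambda_kh_1\le\ell q_0$, which proves (3).

Finally, $r_N=r_0-\sum_{k<N}q_kv_k$, so (4.1) gives $|r_N|^2\le h_N(D+\sigma L_N)$. Since $\Lambda_Nh_N\le L_N$, (4) follows. ∎

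## 5 Rate Results

### 5.1 The exact exponent

As in performance estimation [8], we regard the optimality conditions as linear constraints on inner products. When the residuals are parametrized by the cost already paid, these constraints can be averaged over dilations of the parameter.

**Lemma 5.1** *If $a>1$ is not $\sigma$-admissible, there is $C=C(a,\sigma,\ell)$ such that, under $(\mathcal H_1)$–$(\mathcal H_3)$,*
$$\frac{\Delta_N}{\Delta_0}\Big(\frac{L_N}D\Big)^{2b}\le C\qquad\text{for all }N.$$

**Proof:** Rescale $\Phi$ and $p$ so that $|r_0|=D=1$. This multiplies all the $\lambda_k$ by one constant and preserves $\ell$. Set
$$r(u)=r_k-(u-L_k)v_k\quad(L_k\le u\le L_{k+1}),\qquad r(u)=0\quad(u\ge L_\infty).$$
The curve $r$ is Lipschitz and compactly supported, and $-r'\in K$ almost everywhere. For $u\in(L_k,L_{k+1})$,
$$-\tfrac12(|r|^2)'(u)=\langle r(u),v_k\rangle\ge h_{k+1}.$$
Put $R(u)=r(u+\ell)$. For the same $u$, Proposition 4.2 gives $u+\ell\ge L_{k+1}$. Since $h$ is convex and the $h_j$ are nonincreasing, $h(R(u))\le h_{k+1}$. Consequently,
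$$h(R(u))\le-\tfrac12(|r|^2)'(u)\qquad\text{for almost every }u>0.\tag{5.1}$$

Define
$$I_0=\int_0^\infty|r(u)|^2u^{2b-1}du,\quad I=\int_0^\infty|R(u)|^2u^{2b-1}du,\quad J=\int_0^\infty h(R(u))\,u^{2b}du.$$
Integration by parts in (5.1) gives $J\le bI_0$. Since $|r|$ is nonincreasing, $I_0\ge|r_N|^2L_N^{2b}/(2b)$. So it suffices to bound $I_0$ uniformly.

Suppose that $I_0\to\infty$ along a sequence of problems. We have $|r|\le1$, and $(u-\ell)^{2b-1}/u^{2b-1}\to1$ as $u\to\infty$. Hence $I/I_0\to1$, and $\limsup J/I\le b$. For each problem let
$$M(z)=\frac1I\int_0^\infty\langle R(u),R(zu)\rangle\,u^{2b-1}du\qquad(z\ge0).$$
Then $M(1)=1$. The function $e^{bt}M(e^t)$ is the autocorrelation of the square integrable curve $x\mapsto I^{-1/2}e^{bx}R(e^x)$, so it is positive definite.

For $z<z'$, convexity of $K$ gives $R(zu)-R(z'u)\in(z'-z)uK$. By (4.1),
$$-\frac JI\le\frac{M(z')-M(z)}{z'-z}\le\sigma\frac JI.$$
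Also $R(0)\in K-\ell K$, so $|\langle R(u),R(0)\rangle|\le\min\{1,\sigma(1+\ell)h(R(u))\}$. Splitting the integral at any $U>0$ gives
$$|M(0)|\le\frac{U^{2b}}{2bI}+\frac{\sigma(1+\ell)J}{UI}.$$
Thus $M(0)\to0$ along the sequence. By the Arzelà–Ascoli theorem, a subsequence of the functions $M$ converges locally uniformly to a solution of (3.3). So $a$ is admissible, a contradiction. ∎

For the converse we prescribe the residuals first and build the problem from them, as is done for matching pursuit in [13, 12]. Let $a>1$, and let $e(\cdot)$ be a $C^1$ curve in $H$ with $\langle e(x),e(x')\rangle=\psi(x-x')$ and $\psi(0)=1$. For $\tau\ge1$ set
$$\rho(\tau)=\tau^{-b}e(\omega\log\tau),\qquad s(\tau)=b\tau^{-2b-1}.$$
Differentiating $\langle\rho(\tau),\rho(\tau')\rangle$ in $\tau'$ gives
$$\langle\rho(\tau),-\rho'(\tau')\rangle=s(\tau)\,F\big(\omega\log(\tau/\tau')\big).\tag{5.2}$$
We also put $\tau_t=(1+2\omega^2t)^{1/(2b+2)}$, so that $\tau_0=1$ and $d\tau_t/dt=s(\tau_t)$.

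**Lemma 5.2** *Let $K$ be as in Section 3.2, and suppose that*
$$-\rho'(\tau)\in K,\qquad h(\rho(\tau))\le s(\tau)\qquad(\tau\ge1).\tag{5.3}$$
*Given $t>0$ and $\{\lambda_k\}$ satisfying $(\mathcal H_3)$, there are $\varepsilon>0$ and $N$ such that the sequence $r_0=\rho(1)$, $r_{k+1}=P_{\varepsilon\lambda_k}r_k$ satisfies*
$$\varepsilon\Lambda_N\ge t,\qquad|r_N|^2\ge\tfrac12\tau_t^{-2b},\qquad\sum_{k<N}\varepsilon\lambda_kh(r_{k+1})\ge\tfrac12(\tau_t-1).$$

**Proof:** Since $F(0)=1$, (5.2) and (5.3) show that $h(\rho(\tau))=s(\tau)$, with the supremum attained at $-\rho'(\tau)$. Put $y(u)=\rho(\tau_u)$ and $t_k=\varepsilon\Lambda_k$. Let $N$ be the first index with $t_N\ge t$. By (3.1),
$$y(t_{k+1})=P_{\varepsilon\lambda_k}\big(y(t_{k+1})-\varepsilon\lambda_ky'(t_{k+1})\big).$$
Nonexpansiveness gives
$$|r_{k+1}-y(t_{k+1})|\le|r_k-y(t_k)|+\int_{t_k}^{t_{k+1}}|y'(t_{k+1})-y'(u)|\,du.$$
Since $y'$ is uniformly continuous on bounded intervals, $\max_{k\le N}|r_k-y(t_k)|\to0$ as $\varepsilon\to0$. In particular, $|r_N|^2\to\tau_t^{-2b}$. Moreover, uniformly in $k\le N$,
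$$h(r_k)\ge\langle r_k,-\rho'(\tau_{t_k})\rangle=s(\tau_{t_k})+o(1).$$
The lower limit of the sum in the statement is therefore at least $\int_0^ts(\tau_u)\,du=\tau_t-1$. ∎

**Theorem 5.1** *Let $\sigma\ge1$ and $\gamma=\gamma(\sigma)$.*

1. *For every $\gamma'\in(0,\gamma)$ there is $C=C(\sigma,\gamma',\ell)$ such that, under $(\mathcal H_1)$–$(\mathcal H_3)$, in every dimension and for all $N\ge1$,*
$$\frac{\Delta_N}{\Delta_0}\le C\,T_N^{-\gamma'},\qquad\frac{L_N}D\le C\Big(\frac{\Delta_0}{\Delta_N}\Big)^{(1-\gamma')/(2\gamma')}.$$
2. *There is $c=c(\sigma)>0$ with the following property. For every $T\ge1$ and every $\{\lambda_k\}$ satisfying $(\mathcal H_3)$, there are a dimension $n$, a pair $(f,x^0)$ satisfying $(\mathcal H_1)$, and an index $N$ such that, for the cost (2.1) with $c_i^+=1$ and $c_i^-=\sigma$, every sequence (1.2) satisfies*
$$T_N\ge T,\qquad\frac{\Delta_N}{\Delta_0}\ge c\,T^{-\gamma},\qquad\frac{L_N}D\ge c\,T^{(1-\gamma)/2}.\tag{5.4}$$

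*Consequently, both estimates in (1) fail for every $\gamma'\in(\gamma,1]$.*

**Proof:** (1) The number $a=(\gamma')^{-1/2}$ exceeds $a(\sigma)$, and $b=\gamma'/(1-\gamma')$. Put $\delta=\Delta_N/\Delta_0\le1$. Lemma 5.1 gives $L_N/D\le C\delta^{-1/(2b)}$, which is the second estimate. Proposition 4.2(4) then gives $T_N\delta\le C'\delta^{-1/b}$, which is the first.

(2) Take $a=a(\sigma)$, which is admissible by Proposition 3.1, and the curve $e$ of Lemma 3.2. Define
$$K=\big\{v\in H:\ |v|\le1+b+\omega,\ \ -\sigma s(\tau)\le\langle\rho(\tau),v\rangle\le s(\tau)\text{ for all }\tau\ge1\big\}.$$
Then $-K\subset\sigma K$, and (5.3) follows from (3.2) and (5.2). By (3.4), $|\langle\rho(\tau),\rho(1)\rangle|\le\sigma s(\tau)$, so $\rho(1)/\sigma\in K$.

Apply Lemma 5.2 with $t=2\sigma^2T$. Let $v_0,\dots,v_{N-1}\in K$ be the vectors that (3.1) provides along the resulting sequence. Let $\Phi:\mathbb R^{N+1}\to H$ have the columns $v_0,\dots,v_{N-1},\rho(1)/\sigma$, and set
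$$x^0=0,\qquad x^*=(0,\dots,0,\sigma),\qquad f(x)=\frac\varepsilon2|\Phi(x^*-x)|^2 .$$
The set $\Phi(\{p\le1\})$ is the convex hull of the columns and of their multiples by $-1/\sigma$. It lies in $K$ and contains every $v_k$. Hence its support function agrees with that of $K$ at each $r_{k+1}$, and the relations (3.1) remain valid for this smaller set.

Algorithm (1.2) for $f$ with parameters $\lambda_k$ coincides with the algorithm for $f/\varepsilon$ with parameters $\varepsilon\lambda_k$. By Proposition 4.1, the residuals of the latter are $r_0,\dots,r_N$. Since $\Delta_0=\varepsilon/2$ and $D\le\sigma$,
$$T_N\ge\frac t{2\sigma^2}=T,\qquad\frac{\Delta_N}{\Delta_0}\ge\frac12(1+2\omega^2t)^{-\gamma},\qquad\frac{L_N}D\ge\frac{\tau_t-1}{2\sigma}.$$
As $1/(2b+2)=(1-\gamma)/2$, this proves (5.4). ∎

### 5.2 Dependence on the asymmetry

**Theorem 5.2** *For every $\sigma\ge1$, the exponent $\gamma=\gamma(\sigma)$ satisfies $\gamma\le25/32$ and*
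$$\sigma\le\frac{\sqrt\gamma}\pi\,e^{\pi/\sqrt\gamma}\le160\,\sigma .$$
*Hence $\gamma(\sigma)=\pi^2/(\log\sigma+\log\log\sigma+O(1))^2$ as $\sigma\to\infty$.*

**Proof:** The first claim is in Proposition 3.1. Let $a=a(\sigma)$, so that the middle expression is $\Theta(a)$. The left inequality is clear if $\sigma\le\Theta(1)$. Otherwise it follows from Example 3.1.

If $a^2\le2$, then $\Theta(a)<20$ and the right inequality holds. Suppose that $a^2>2$, so that $a^2b<2$. With $\psi$ as in Definition 3.2, apply Lemma 3.3 to $c_d=\psi(d/a)$ and $Q=\lfloor\pi a\rfloor-1$. Lemma 3.2 gives $c_1\ge\cos(1/a)$ and $|c_d|\le\sigma be^{-d}$ for $d\ge0$. Since $Q-1>\pi a-3$,
$$\cos\frac1a-\cos\frac\pi Q\le\frac{2\sigma b\,e^{3-\pi a}}{1-e^{-1}}\le64\,\sigma b\,e^{-\pi a}.$$
On the other hand, $2\le Q\le\pi a-1$, so
$$\cos\frac1a-\cos\frac\pi Q\ge\Big(\frac\pi Q-\frac1a\Big)\sin\frac1a\ge\frac1{\pi a^2}\cdot\frac5{6a}.$$
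Therefore $\Theta(a)\le\frac65\cdot64\,\sigma a^2b\le160\sigma$. Taking logarithms gives $\pi a-\log(\pi a)=\log\sigma+O(1)$, and the expansion follows. ∎

### 5.3 Costs uniformly equivalent to the Euclidean distance

For the cost (2.1), the ratio $\beta/\alpha$ grows with the dimension. We now keep this ratio bounded.

**Theorem 5.3** *For every $\kappa>1$ there is $a>1$ with $\Theta(a)\ge\kappa$ for which Theorem 5.1(2) holds with $\gamma=a^{-2}<1$, with $c=c(\kappa)$, and with (2.1) replaced by an asymmetric norm satisfying (1.3) with $\beta/\alpha\le\kappa$. The norm may depend on $T$ and $\{\lambda_k\}$.*

**Proof:** Take $E$ and $a$ from Example 3.1 or 3.2, so that $F\le1$. Let $H=L^2(\mathbb R)$ and $e(x)=E(\cdot-x)$. Define
$$\|v\|=b^{-1}|e^{ay}v|\in[0,\infty],\qquad A_1=|e^{ay}(E+aE')|,\qquad A_2=|e^{-ay}E|.$$
In both examples $\|E\|$, $A_1$ and $A_2$ are finite. We have $-\rho'(\tau)=b\tau^{-b-1}(E+aE')(\cdot-\omega\log\tau)$ and $a\omega=b+1$. Together with the Cauchy–Schwarz inequality, this gives
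$$\|\rho'(\tau)\|=A_1,\qquad\langle\rho(\tau),v\rangle\le s(\tau)A_2\|v\|.$$
Taking $v=-\rho'(\tau)$ shows that $A_1A_2\ge1$. Consider
$$K=\{v\in H:\ \|v\|\le A_1,\ \ \langle\rho(\tau),v\rangle\le s(\tau)\text{ for all }\tau\ge1\}.$$
This set is convex, is closed by Fatou's lemma, and contains no half-line. It satisfies (5.3), and it contains every $v\in H$ with $\|v\|\le1/A_2$.

Put $\bar D=A_2\|E\|$ and apply Lemma 5.2 with $t=2\bar D^2T$. Let $V$ be the span of $E,v_0,\dots,v_{N-1}$, with the Euclidean norm $\|\cdot\|$. The gauge $p$ of $K\cap V$ satisfies
$$\|w\|/A_1\le p(w)\le A_2\|w\|\qquad(w\in V).$$
On $V$, take $x^0=0$ and $f(x)=\frac\varepsilon2|E-x|^2$. Then $D\le\bar D$. Since $K\cap V$ contains every $v_k$, the argument for Theorem 5.1(2) gives (5.4). It remains to arrange that $A_1A_2\le\kappa\le\Theta(a)$.

If $\kappa>\Theta(1)$, use Example 3.1 with $\Theta(a)=\kappa$. Then
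$$A_1^2\le\frac2\pi(1+a^2)\frac{e^{2\pi a}}{2a},\qquad A_2^2\le\frac2\pi\int_0^\infty e^{-2ay}\sin^2y\,dy=\frac1{2\pi a(1+a^2)},$$
so $A_1A_2\le\Theta(a)/\sqrt2$.

If $1<\kappa\le\Theta(1)$, then $\Theta(a)\ge\kappa$ for every $a>1$. Use Example 3.2 with $m=1+2\eta$ and $\nu=1+3\eta$, where $\eta>0$. Here $e^{-2ay}=U^m$ and $E+aE'=(1-m+mU/\nu)E$. Hence
$$A_2^2=\frac{\Gamma(2+5\eta)}{\Gamma(\nu)},\qquad A_1^2=\frac{4\eta^2\Gamma(\eta)-4\eta\frac m\nu\Gamma(1+\eta)+\frac{m^2}{\nu^2}\Gamma(2+\eta)}{\Gamma(\nu)}.$$
Both tend to $1$ as $\eta\downarrow0$, so a small $\eta$ gives $A_1A_2\le\kappa$. ∎

**Remark 5.1** Asymmetric norms with $\beta/\alpha\le\kappa$ satisfy Theorem 5.1(1) with $\sigma=\kappa$. Their optimal exponent thus lies between $\gamma(\kappa)$ and the number $a^{-2}$ of Theorem 5.3. As $\kappa\to\infty$, it equals $\pi^2/(\log\kappa+\log\log\kappa+O(1))^2$.

### 5.4 Slow habits with few goods

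In the preceding examples $\Delta_0/D^2$ is small and the dimension is not controlled. A discrete version of Example 3.1 removes both features and retains the leading term of the exponent.

**Theorem 5.4** *Let $\eta>0$, let $\sigma$ be sufficiently large in terms of $\eta$, and put $\gamma_1=(1+\eta)\pi^2/\log^2\sigma$. There is $C=C(\sigma,\eta,\lambda_+)$ with the following property. For every $\{\lambda_k\}$ satisfying $(\mathcal H_3)$ and every $N\ge2$, there is a pair $(f,x^0)$ satisfying $(\mathcal H_1)$ in dimension at most $C\log N$ such that, for the cost (2.1) with $c_i^+=1$ and $c_i^-=\sigma$,*
$$\Delta_0\le1,\qquad D\le1,\qquad\Delta_N\ge C^{-1}N^{-\gamma_1}.$$

For comparison, Theorem 5.1(1) gives $\Delta_N=O(N^{-\gamma'})$ uniformly over such data, for every $\gamma'<\gamma(\sigma)$.

**Proof:** *Parameters.* Fix $m\in(0,1)$. For a large integer $Q$, let $\vartheta=\pi/Q$ and $c_1=\cos\vartheta>m$. The map $\chi(z)=(c_1-z)/(1-c_1z)$ is an involution of $(0,c_1)$. Put $\bar z=\chi(m)$. As $Q\to\infty$,
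$$c_1-\bar z\sim\frac m{1-m}\vartheta^2,\qquad1-\bar z\sim\frac{1+m}{2(1-m)}\vartheta^2.$$
Take the largest $Q$ with $m^{-Q}/(c_1-\bar z)<\sigma$. As $\sigma\to\infty$, we have $Q\sim\log\sigma/|\log m|$ and
$$\frac{\log\bar z}{\log m}\sim\frac{(1+m)|\log m|}{2(1-m)}\cdot\frac{\pi^2}{\log^2\sigma}.$$
The first factor on the right tends to $1$ as $m\to1$. So we can fix $m$ such that $\bar z>m^{\gamma_1}$ for all large $\sigma$.

By continuity, there is a compact interval $Z\subset(0,c_1)$, with $\bar z$ in its interior, such that for all $z,z'\in Z$,
$$\frac{\chi(z')^{-Q}}{c_1-z}\le\sigma,\qquad z\ge\chi(z)^{\gamma_1},\qquad\theta(z,z'):=\frac{z'(c_1-z)}{1-c_1z'}\in(0,1).\tag{5.5}$$
We shrink $Z$ so that $(1+\theta)/(1-\theta)$ varies by less than $1$ on $Z^2$.

*A polygon of residuals.* In $\ell^2(\mathbb Z)$, let $e_j(i)=\sqrt{2/Q}\,\sin((i-j)\vartheta)$ for $0\le i-j\le Q$, and $e_j(i)=0$ otherwise. The numbers $c_d=\langle e_0,e_d\rangle$ lie in $[0,1]$ and vanish for $|d|\ge Q-1$. For $0\le d\le Q$, direct summation gives $c_d=(1-d/Q)\cos d\vartheta+Q^{-1}\cot\vartheta\sin d\vartheta$. This agrees with our notation $c_1$, and it yields
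$$c_{d\pm1}-c_1c_d=\frac{1\mp(Q-d)}Q\,\sin\vartheta\,\sin d\vartheta\qquad(0\le d\le Q).\tag{5.6}$$

Take any $\mu_0\in(0,1]$ and any $z_j\in Z$, $j\in\mathbb Z$. Define $\mu_j$ by $\mu_j=\chi(z_j)\mu_{j-1}$, and put
$$v_j=\mu_j\frac{e_{j-1}-z_je_j}{c_1-z_j}=\mu_{j-1}\frac{e_{j-1}-z_je_j}{1-c_1z_j}.$$
We claim that
$$-\sigma\mu_i\le\langle e_i,v_j\rangle\le\mu_i\quad\text{for all }i,j,\qquad\langle e_i,v_i\rangle=\langle e_i,v_{i+1}\rangle=\mu_i.\tag{5.7}$$
The equalities follow from the two expressions for $v_j$. The inner product vanishes for $j\le i-Q$. For $j>i-Q$ it is at least $-\mu_j/(c_1-z_j)$, which is at least $-\sigma\mu_i$ by (5.5).

For the upper bound, put $\theta_j=\theta(z_j,z_{j+1})$. Then
$$v_j-v_{j+1}=\frac{\mu_j}{c_1-z_j}\big[(e_{j-1}-c_1e_j)+\theta_j(e_{j+1}-c_1e_j)\big].$$
Let $d=|i-j|$. The number $\langle e_i,v_j-v_{j+1}\rangle$ vanishes for $d\ge Q$. For $d<Q$, (5.6) shows that it is a nonnegative multiple of
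$$\frac{1+\theta_j}{1-\theta_j}+(Q-d)\quad\text{if }j\ge i,\qquad\frac{1+\theta_j}{1-\theta_j}-(Q-d)\quad\text{if }j<i.$$
Thus $\langle e_i,v_j\rangle$ is nonincreasing for $j\ge i$. The second expression increases with $d$, by the choice of $Z$. So as $j$ moves down from $i$, the inner product is first nonincreasing and then nondecreasing, and it ends at $0$. This proves (5.7).

Let $R_0=e_0$, $R_j=z_1\cdots z_je_j$, and $v_*=\mu_Qe_0$. Note that $0\le\langle e_i,v_*\rangle\le\mu_i$ for $i\ge0$. For an integer $j_*$ to be chosen, let $\Phi$ have the columns $v_1,\dots,v_{j_*},v_*$. Set
$$x^0=0,\qquad f(x)=\tfrac12|e_0-\Phi x|^2 .$$
Then $\Delta_0=1/2$ and $D\le1/\mu_Q$. By (5.7), for $1\le j\le j_*$ the support function $h$ of $\Phi(\{p\le1\})$ equals $\langle\cdot,v_j\rangle$ at both ends of $[R_{j-1},R_j]$, hence on the whole segment.

*Following the polygon.* The vector $R_{j-1}-R_j$ is a positive multiple of $v_j$. A move along this segment satisfies (3.1) with parameter $\lambda_k$ exactly when it divides $h$ by $1+\lambda_k|v_j|^2$. Also,
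$$\frac{h(R_j)}{h(R_{j-1})}=z_j\chi(z_j),\qquad|v_j|^2=\mu_{j-1}^2S(z_j),\quad\text{where }S(z)=\frac{1-2c_1z+z^2}{(1-c_1z)^2}.$$
By Proposition 4.1, a block $B_j$ of consecutive steps therefore carries the residual from $R_{j-1}$ exactly to $R_j$, provided that $z=z_j$ solves
$$\frac1{S(z)}\sum_{k\in B_j}\log\big(1+\lambda_k\mu_{j-1}^2S(z)\big)=G(z):=-\frac{\log(z\chi(z))}{S(z)}.\tag{5.8}$$

The function $G$ is positive and analytic on $(0,c_1)$ and unbounded near $0$, so it is not constant on $Z$. Fix $G_0$ strictly between its minimum and its maximum on $Z$. For $j=1,2,\dots$, let $B_j$ be the shortest block, starting at the first unused index, with $\mu_{j-1}^2\sum_{k\in B_j}\lambda_k\ge G_0$.

The left side of (5.8) is then $G_0+O(\lambda_+\mu_0^2)$, uniformly in $j$ and in $z\in Z$. If $\mu_0$ is small enough in terms of $\sigma,\eta,\lambda_+$, the intermediate value theorem provides a solution $z_j\in Z$. This defines the $z_j$ inductively for $j\ge1$. For $j\le0$ we take $z_j=\bar z$.

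*The estimate.* The block $B_j$ has at least $G_0/(\lambda_+\mu_{j-1}^2)$ steps. Let $j_*\ge1$ be the first index for which this number is at least $N$. The ratios $\mu_j/\mu_{j-1}$ lie in the compact subset $\chi(Z)$ of $(0,1)$. Hence $j_*=O(\log N)$ and $\mu_{j_*}^2\ge c/N$. By (5.5),
$$2\Delta_N\ge|R_{j_*}|^2\ge(\mu_{j_*}/\mu_0)^{2\gamma_1}\ge c'N^{-\gamma_1}.$$
Finally, replace $e_0$ by $\mu_Qe_0$ in the formula for $f$. This multiplies the residuals and $D$ by $\mu_Q\le1$, a number bounded below in terms of $\sigma,\eta,\lambda_+$. Now $D\le1$ and $\Delta_0\le1$, as required. ∎

## 6 Conclusions

Every example above satisfies the hypotheses of the convergence theorem of [15]. That theorem therefore cannot be supplemented by the Euclidean rate $O(1/T_N)$, or by a bound on $L_\infty/D$, with constants independent of the dimension and of $f$. This is so even for convex quadratics and for $\beta/\alpha$ arbitrarily close to $1$. No positive rate exponent is valid for all values of $\beta/\alpha$.

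For convex quadratics and asymmetric norms of asymmetry at most $\sigma$, the optimal exponent is $\gamma(\sigma)$, and it decays like $\pi^2/\log^2\sigma$. Our upper bounds do not cover other objectives or other quasi distances. We have not found a closed form for $\gamma(\sigma)$ at a fixed $\sigma$, and we do not know whether Theorem 5.1(1) holds at $\gamma'=\gamma(\sigma)$.
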